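# Q-Learning Without Exploration in Large Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study greedy Q-learning with inertia and constant step-sizes in $N$-player games with a smooth concave potential, such as congestion games on a fixed network with nondecreasing Lipschitz costs. Players observe only their own payoffs, up to a small bounded error. They start from fully mixed strategies and arbitrary bounded Q-values, and no exploration term is required. If the strategy step-size $\alpha$ is a small multiple of the Q step-size $\mu$, then with high probability the average regret falls below $\varepsilon$ in $O(1/\alpha)$ rounds and stays there for a time exponential in $N$. Suppose, in addition, that players never explore, update their Q-values first, and change their greedy action only for a gain above a small tolerance $\theta\ge C/(\alpha N)$. Then the guarantee holds forever, and play freezes. With high probability the frozen profile is a pure $\varepsilon$-Nash equilibrium when $\alpha$ is a small multiple of $\min\{\mu,1/\log N\}$, and this order is sharp.

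## 1. INTRODUCTION

Congestion games, Rosenthal (1973), are the standard model of many agents sharing a network, and they are the main example of potential games, Monderer and Shapley (1996). A driver in such a game usually learns one number per day, the duration of its own trip. It has no access to the utilities of the other routes, which are needed by schemes such as joint strategy fictitious play, Marden et al. (2009a).

Payoff-based algorithms obtain the missing information by exploring. Logit choice is combined with diminishing step-sizes in Leslie and Collins (2005) and Cominetti et al. (2010). Deliberate experiments are used in Marden et al. (2009b), Chapman et al. (2013) and Arslan and Yüksel (2017), and, for large anonymous games, in Kash et al. (2011). Finite-time bounds under bandit feedback are given in Dadi et al. (2024) for congestion games and in Yardim et al. (2025) for monotone mean-field games. Both use explicit exploration, and their time bounds grow polynomially with $N$.

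Wang and Pavel (2014) proposed a much simpler scheme. Each player updates the Q-value of the action it played with a constant step-size $\mu$, and moves its mixed strategy toward its greedy action with a constant step-size $\alpha<\mu$. Under conditions on the Q-values, whose strictness they leave open, they study convergence to a profile called the *estimated equilibrium*. They regard it as an approximate Nash equilibrium and support this view with a simulation of 100 drivers, but they give no error bound. Their result on convergence to a Nash equilibrium adds persistent exploration and assumes that at most one player experiments in each round.

There are reasons to doubt that the estimated equilibrium is accurate. A greedy learner may abandon an action after one bad experience, and under random payoffs this leads to maxmin rather than optimal choices, Sarin and Vahid (1999). Learning from used roads alone can be incomplete even with public Bayesian beliefs, Wu and Amin (2019). Simulated Q-learners cycle away from equilibrium in congestion games, Carissimo et al. (2025).

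The usual tools do not settle the question. Results on routing with old information, Fischer and Vöcking (2009), tie the step-size to a bound on the age of that information, and here the age is unbounded. Results on long sojourns of large populations, Benaïm and Weibull (2003), require an attractor. Here every pure profile is absorbing for suitable Q-values, so the equilibrium is not an attractor. What must be excluded is that small errors caused by stale estimates add up over a very long time.

We show that they do not add up when the potential is concave and $\alpha/\mu$ is small. The results are as follows.

* Play reaches an approximate equilibrium in $O(1/\alpha)$ rounds and remains there for $e^{cN}$ rounds (Theorem 7). This covers the algorithm of Wang and Pavel (2014), both without perturbation and with a small one. Ties and simultaneous experiments are allowed, and the bounded initial Q-values are arbitrary.
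* If players do not explore, update Q-values first, and use a switching tolerance, play freezes in every finite game (Theorem 8). The tolerance may vanish almost as fast as $1/(\alpha N)$, and the equilibrium guarantee still holds for all time (Theorem 10).
* The frozen profile is then a pure approximate Nash equilibrium if $\alpha$ is a small multiple of $\min\{\mu,1/\log N\}$. This can fail for a large multiple (Corollary 4.1 and Proposition 12).
* On two roads with $\mu=1$, the large-population error of the frozen flow is exponentially small in $1/\alpha$ (Corollary 5.1).

To our knowledge, these are the first equilibrium guarantees for greedy constant-step Q-learning without exploration on general networks. Unlike the bandit results above, they do not address substantial payoff noise or polynomial dependence on the size of the network.

The proof has two parts. First, a player cannot move much probability to or from an action without sampling it. The total movement based on stale estimates is therefore small, however long it lasts. Second, a path with this property never loses much potential. The second part uses the family of subspaces spanned by differences of actions. It is related to the boundedness of successive projections, proved by induction on dimension in Aharoni et al. (1984) and Meshulam (1996) and extended in Bauschke and Tung (2025), and to the separating surfaces proposed in Craciun (2015). We do not use those results.

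Section 2 describes the games and Section 3 the algorithm. Section 4 contains the convergence analysis, Section 5 treats two roads, and Section 6 concludes.

**Notation**

| Notation | Meaning |
|---|---|
| $\mathcal R\subset\mathbb R^d$ | set of all $m$ actions (routes) |
| $\mathcal A_i\subset\mathcal R$ | action set of player $i$ |
| $\ell(a)$ | load of the joint action $a$ |
| $P$ | potential |
| $x_i(k)$, $Q_i(k)$ | mixed strategy and Q-vector of player $i$ |
| $b_i(k)$ | target (greedy action) of player $i$ |
| $\mathbf e_r$ | pure strategy that plays $r$ |
| $\xi,\theta,\nu$ | exploration rate, tolerance, observation error |
| $\lVert\cdot\rVert$ | Euclidean norm |

## 2. BACKGROUND

### 2.1 Large potential games

Let $\mathcal R\subset\mathbb R^d$ be a set of $m$ vectors, with convex hull $K$. Each player $i\in\{1,\dots,N\}$ has an action set $\mathcal A_i\subset\mathcal R$ with at least two elements. The load and the utilities at a joint action $a$ are

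$$\ell(a)=\frac1N\sum_i a_i,\qquad \mathcal U_i(a)=\langle\nabla P(\ell(a)),a_i\rangle . \tag{1}$$

This is a finite-population form of the potential games of Sandholm (2001).

**Assumption 2.1.** The function $P:\mathbb R^d\to\mathbb R$ is concave, has bounded superlevel sets, and has a 1-Lipschitz gradient. Moreover $\|\nabla P\|\le1$ on $K$, and $\|r\|\le1$, $\|r-r'\|\le1$ for all $r,r'\in\mathcal R$.

The numerical bounds only fix the units. The *regret* of player $i$ is

$$R_i(a)=\max_{r\in\mathcal A_i}\mathcal U_i(r,a_{-i})-\mathcal U_i(a).$$

A profile is a *pure $\varepsilon$-Nash equilibrium* if every regret is at most $\varepsilon$. We use the following inequalities, valid for every concave function on $\mathbb R^d$ with a 1-Lipschitz gradient, Nesterov (2004), Theorem 2.1.5:

$$-\tfrac12\|z'-z\|^2\le P(z')-P(z)-\langle\nabla P(z),z'-z\rangle\le-\tfrac12\|\nabla P(z')-\nabla P(z)\|^2 . \tag{2}$$

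### 2.2 Congestion games and Wardrop equilibria

Consider $d$ resources, where the cost $c_e$ of resource $e$ is a nondecreasing Lipschitz function of the fraction of players using it. Extend $c_e$ with slope one outside $[0,1]$. Represent each route by its incidence vector divided by $\sqrt d$, and set

$$P(y)=-\sum_e\int_0^{\sqrt d\,y_e}c_e(t)\,dt .$$

Then (1) is minus the cost of the route, and Assumption 2.1 holds after a change of the unit of cost. Players may have different origins and destinations.

In general, let $Y=\frac1N\sum_i\operatorname{conv}\mathcal A_i\subset K$ be the set of feasible loads. The maximizers of $P$ on $Y$ are the Wardrop equilibria, Beckmann et al. (1956). Fix one of them, $y^*$, and put $g^*=\nabla P(y^*)$. First-order optimality and (2) give, for $y\in Y$,

$$0\le\langle g^*,y^*-y\rangle\le P(y^*)-P(y),\qquad \|\nabla P(y)-g^*\|^2\le2\big(P(y^*)-P(y)\big). \tag{3}$$

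In particular, the equilibrium utility $\langle g^*,r\rangle$ of an action $r$ does not depend on the choice of $y^*$.

## 3. THE Q-LEARNING ALGORITHM

Let $\mathcal F_k$ be the history before round $k\ge0$. In round $k$ the players draw actions $a_i(k)$ from distributions $\chi_i(k)$, independently given $\mathcal F_k$. Player $i$ receives a payoff $u_i(k)$, selects a *target* $b_i(k)\in\mathcal A_i$, and updates

$$Q_{ir}(k+1)=Q_{ir}(k)+\mu_{ir}(k)\,\mathbf 1\{a_i(k)=r\}\,\big(u_i(k)-Q_{ir}(k)\big), \tag{4}$$

$$x_i(k+1)=(1-\alpha)x_i(k)+\alpha\,\mathbf e_{b_i(k)} . \tag{5}$$

Here $\chi_i(k)$ and $\mu_{ir}(k)$ are $\mathcal F_k$-measurable, while $u_i(k)$ and $b_i(k)$ are $\mathcal F_{k+1}$-measurable. An action $r$ is *$\theta$-greedy* for a vector $Q$ if $Q_r\ge\max_{r'}Q_{r'}-\theta$.

**Assumption 3.1.** There are $\alpha\in(0,1)$, $\mu\in(0,1]$, $p>0$ and $\xi,\theta,\nu\in[0,1/4]$ such that, for all $i$, $r\in\mathcal A_i$ and $k$:

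* $x_{ir}(0)\ge p$ and $|Q_{ir}(0)|\le1$;
* $\chi_{ir}(k)\ge(1-\xi)x_{ir}(k)$;
* $\mu(1-\chi_{ir}(k))\le\mu_{ir}(k)\le1$;
* $|u_i(k)-\mathcal U_i(a(k))|\le\nu$;
* $b_i(k)$ is $\theta$-greedy for $Q_i(k)$ or for $Q_i(k+1)$.

Unless stated otherwise, Assumptions 2.1 and 3.1 are in force. All payoffs and Q-values then lie in $[-2,2]$.

The unperturbed algorithm of Wang and Pavel (2014) is the case $\xi=\theta=\nu=0$, $\mu_{ir}\equiv\mu$. Their perturbed algorithm has $\mu_{ir}=1-\chi_{ir}$, and it is covered whenever its perturbation is bounded by $\xi$. We say that there is *no exploration* when $\xi=0$. An action that stops being a target is then played only finitely many more times.

For the infinite horizon we use the following special case.

**Assumption 3.2.** We have $\xi=0$ and $\theta>0$. The target $b_i(0)$ maximizes $Q_i(1)$. For $k\ge1$, $b_i(k)=b_i(k-1)$ if this action is $\theta$-greedy for $Q_i(k+1)$. Otherwise $b_i(k)$ maximizes $Q_i(k+1)$.

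*Remark 3.1.* A tolerance arises by itself in fixed-point arithmetic. Suppose Q-values are rounded to a grid of spacing $2\theta$, the target is chosen greedily after the update, and ties favour the previous target. This is the rule of Assumption 3.2. When $\mu_{ir}\equiv\mu$, rounding amounts to an observation error of at most $\theta/\mu$.

The mean load is $y(k)=\frac1N\sum_i\sum_r x_{ir}(k)\,r\in Y$. Let $\mathcal D=\{r'-r:\ r,r'\in\mathcal R,\ r\ne r'\}$. The *flux* in direction $v\in\mathcal D$ is

$$J_v(k)=\frac\alpha N\sum_i\ \sum_{r\in\mathcal A_i:\ b_i(k)-r=v}x_{ir}(k). \tag{6}$$

Then $\sum_vJ_v(k)\le\alpha$, and (5) gives

$$y(k+1)-y(k)=\sum_{v\in\mathcal D}J_v(k)\,v . \tag{7}$$

## 4. CONVERGENCE ANALYSIS

We first prove a deterministic result on paths of loads. We then show that Q-learning generates such paths, and draw the consequences.

### 4.1 Approximate improvement paths

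**Definition 1.** A finite or infinite sequence $y(0),y(1),\dots$ in $K$ is an *$\eta$-improvement path* if (7) holds with numbers $J_v(k)\ge0$ such that:

(i) $\sum_vJ_v(k)\le\eta$ for every $k$;

(ii) for every interval $I$ of steps, every $g\in\mathbb R^d$ and every $\gamma\ge0$ with $\|\nabla P(y(k))-g\|\le\gamma$ for all $k\in I$,

$$\sum_{k\in I}\ \sum_{v:\ \langle g,v\rangle<-2\gamma-\eta}J_v(k)\le\eta .$$

Such a path may carry unlimited flux in slightly harmful directions. It may also spend a new allowance $\eta$ in very harmful directions each time the gradient moves. Summing the possible losses of potential therefore gives no bound.

Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $\mathcal D$, including $\{0\}$. For $V\in\mathcal V$ define

$$P_V(y)=\max_{z\in y+V}P(z).$$

**Proposition 2.** The gradient of $P$ has the same value $g_V(y)$ at all maximizers defining $P_V(y)$. Both $P_V$ and $g_V$ are invariant under translations in $V$, the map $g_V$ is 1-Lipschitz, and

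$$-\tfrac12\|y'-y\|^2\le P_V(y')-P_V(y)-\langle g_V(y),y'-y\rangle\le0, \tag{8}$$

$$\|\nabla P(y)-g_V(y)\|^2\le2\big(P_V(y)-P(y)\big). \tag{9}$$

There is also a constant $D>0$ such that, for all $y\in K$, $V\in\mathcal V$ and $v\in\mathcal D\setminus V$,

$$P_{V+\mathbb Rv}(y)-P_V(y)\le D\,|\langle g_V(y),v\rangle| . \tag{10}$$

**Proof.** Maximizers exist because superlevel sets are bounded. Let $z,z'$ be maximizers for $y,y'$. Their gradients $g,g'$ are orthogonal to $V$. Adding the upper bound in (2) to the same bound with $z,z'$ exchanged gives

$$\|g-g'\|^2\le-\langle g-g',z-z'\rangle=-\langle g-g',y-y'\rangle .$$

Thus $g_V$ is well defined and 1-Lipschitz. Invariance is immediate.

The upper bound in (8) follows from $P(z')\le P(z)+\langle g,z'-z\rangle$. The lower bound follows from $P_V(y')\ge P(z+y'-y)$ and (2). Inequality (9) is the upper bound in (2) for the points $z$ and $y$.

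Finally, let $z''$ maximize $P$ on $y+V+\mathbb Rv$, and write $z''-y\in tv+V$. The point $z''$ lies in the bounded set $\{P\ge\min_KP\}$, and $|t|\le\|z''-y\|/\operatorname{dist}(v,V)$. There are finitely many pairs $(V,v)$, so $|t|\le D$ for some constant $D$. Concavity gives $P(z'')\le P(z)+t\langle g,v\rangle$, which proves (10). □

**Theorem 3.** For every $\varepsilon>0$ there is $\eta>0$ such that every $\eta$-improvement path satisfies $P(y(k))\ge P(y(0))-\varepsilon$ for all $k$.

**Proof.** Let $G\ge1$ bound $\|g_V\|$ on $K$ for all $V\in\mathcal V$. By (8), each $P_V$ is $G$-Lipschitz on $K$. Define

$$\rho_j=\sqrt{6\varepsilon_j},\qquad\varepsilon_{j+1}=3\varepsilon_j+6D\rho_j\qquad(0\le j<d),$$

with $\varepsilon_0\in(0,1]$ so small that $3\varepsilon_d\le\varepsilon$. Put $\eta=\varepsilon_0/(3G)$ and $B=P(y(0))-3\varepsilon_d$. We claim that

$$P_V(y(k))>B+\varepsilon_{\dim V}\qquad\text{for all }V\in\mathcal V\text{ and all }k. \tag{11}$$

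The case $V=\{0\}$ gives the theorem.

At $k=0$ we have $P_V(y(0))\ge B+3\varepsilon_d$. Suppose that (11) first fails at time $t$, for a subspace $V$ of dimension $j$. Let $s<t$ be the last time with $P_V(y(s))\ge B+2\varepsilon_j$. Since $P_V$ changes along the path, $V$ does not contain $\mathcal D$, and so $j<d$. Write $\rho=\rho_j$, and note that $\eta<\rho$.

One step changes $P_V$ by at most $G\eta<\varepsilon_j$. Hence $P_V(y(k))\le B+3\varepsilon_j$ for $s\le k<t$. At these times (11) holds for every subspace. Applying it to $\{0\}$ and to $V+\mathbb Rv$, and using (9) and (10), we obtain

$$\|\nabla P(y(k))-g_V(y(k))\|\le\rho,\qquad|\langle g_V(y(k)),v\rangle|\ge6\rho\quad(v\in\mathcal D\setminus V). \tag{12}$$

In particular, $6\rho\le G$.

Call the flux in directions outside $V$ *transversal*. Split $[s,t)$ into consecutive blocks, closing a block as soon as its total transversal flux reaches $\rho$. Only the last block can be incomplete.

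Consider a block that starts at $k_0$ and has transversal flux $F$, so that $F\le\rho+\eta\le2\rho$. Put $g=g_V(y(k_0))$. For $k$ in the block, $y(k)-y(k_0)$ is within $\rho$ of $V$. Therefore $\|g_V(y(k))-g\|\le\rho$, and (12) gives $\|\nabla P(y(k))-g\|\le2\rho$.

By (12), every transversal direction satisfies either $\langle g,v\rangle\ge6\rho$ or $\langle g,v\rangle\le-6\rho<-4\rho-\eta$. By Definition 1 with $\gamma=2\rho$, directions of the second kind carry flux at most $\eta$ in the block. Flux inside $V$ does not affect $P_V$. Applying (8) to the transversal displacement, we find that the change of $P_V$ over the block is at least

$$6\rho F-(6\rho+G)\eta-\tfrac12F^2\ \ge\ 5\rho F-\tfrac23\varepsilon_0 .$$

For a complete block this is positive, since $5\rho^2=30\varepsilon_j$. For an incomplete block it is at least $-\frac23\varepsilon_0$. Thus

$$P_V(y(t))\ge B+2\varepsilon_j-\tfrac23\varepsilon_0>B+\varepsilon_j,$$

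a contradiction. □

### 4.2 Movement based on stale Q-values

Fix $h\in(0,1/4]$, and put $\kappa=h^2/d$ and $n_0=\mu^{-1}\log(4/h)>2$.

Round $k$ is *regular* if $\|\ell(a(k))-y(k)\|\le2h$. The conditional mean of $\ell(a(k))$ is within $\xi$ of $y(k)$. If $\xi\le h$, Hoeffding's inequality in each coordinate gives

$$\Pr(\text{round }k\text{ is not regular}\mid\mathcal F_k)\le2d\,e^{-2\kappa N}. \tag{13}$$

Let $\Gamma(k)=\sum_{k'<k}\sum_vJ_v(k')$. The stopping times $\tau_j=\inf\{k:\Gamma(k)\ge jh\}$, $j\ge1$, are called *checkpoints*. The checkpoint *following* a time $s$ is $\tau_j$ with $j=\lfloor\Gamma(s)/h\rfloor+1$. It exceeds $s$ and may be infinite.

In the rest of this subsection and in Proposition 6 we assume

$$\xi,\theta,\nu\le h,\qquad\alpha\le\frac{p\,h^2}{160\,n_0}. \tag{14}$$

In a regular round, every payoff $u_i(k)$ is then within $3h$ of $\langle\nabla P(y(k)),a_i(k)\rangle$. Define

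$$n_{ir}(k)=(1-\chi_{ir}(k))\mathbf 1\{a_i(k)=r\},\qquad w_{ir}(k)=x_{ir}(k)(1-x_{ir}(k)).$$

Assumption 3.1 gives $\chi_{ir}(1-\chi_{ir})\ge(1-\xi)^2w_{ir}\ge w_{ir}/2$. Since $e^{-n}\le1-n/2$ on $[0,1]$,

$$\mathbb E\big[e^{\,w_{ir}(k)/4-n_{ir}(k)}\mid\mathcal F_k\big]\le1 . \tag{15}$$

For fixed $r$, these random factors are conditionally independent across players.

Player $i$ *refreshes* $r$ on $[s,t)$ if $\sum_{s\le k<t}n_{ir}(k)\ge n_0$. In that case $Q_{ir}(t)$ is a convex combination of $Q_{ir}(s)$ and the payoffs received from $r$ on $[s,t)$, and the weight of $Q_{ir}(s)$ is at most $e^{-\mu n_0}=h/4$. Hence

$$Q_{ir}(t)\text{ is within }h\text{ of a weighted average of those payoffs.} \tag{16}$$

For a stopping time $\tau$, let $\sigma_{ir}\le\infty$ be the first $t$ such that $i$ refreshes $r$ on $[\tau,t)$. The *stale movement* after $\tau$ is

$$S(\tau)=\frac1N\sum_i\sum_{r\in\mathcal A_i}\ \sum_{\tau\le k<\sigma_{ir}}|x_{ir}(k+1)-x_{ir}(k)| .$$

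**Proposition 4.** Under (14), $\Pr(S(\tau)>3mh\mid\mathcal F_\tau)\le me^{-N}$ on $\{\tau<\infty\}$.

**Proof.** Let $\phi(z)=\min\{z,1-z,2h\}$. Consider one step $z\mapsto z'$ of a coordinate $x_{ir}$, and put $w=z(1-z)$. We claim that

$$|z'-z|\le\phi(z')-\phi(z)+4\alpha w/h. \tag{17}$$

If $z<h$ and the step is upward, then $z'\le2h$ and $|z'-z|=\phi(z')-\phi(z)$. The case of a downward step from $z>1-h$ is symmetric.

In all other cases $|z'-z|\le2\alpha w/h$. Indeed, a downward step from $z<h$ has size $\alpha z\le2\alpha w$, the case $z>1-h$ is symmetric, and $w\ge h/2$ on $[h,1-h]$. As $\phi$ is 1-Lipschitz, (17) follows.

Put $H_{ir}=\sum_{\tau\le k<\sigma_{ir}}w_{ir}(k)$. Summing (17) gives

$$S(\tau)\le2mh+\frac{4\alpha}{hN}\sum_r\sum_iH_{ir}.$$

Fix $r$. The events $\{\tau\le k<\sigma_{ir}\}$ belong to $\mathcal F_k$, so by (15) the process

$$\exp\sum_i\ \sum_{\tau\le k<\min(t,\sigma_{ir})}\big(w_{ir}(k)/4-n_{ir}(k)\big)$$

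is a supermartingale that equals one at time $\tau$. Each player's sum of $n_{ir}$ in it is at most $n_0+1$. Letting $t\to\infty$ gives $\mathbb E[\exp(\sum_iH_{ir}/4)\mid\mathcal F_\tau]\le e^{N(n_0+1)}$.

Thus $\sum_iH_{ir}\le4N(n_0+2)$ for every $r$, except with conditional probability $me^{-N}$. On this event, (14) gives $S(\tau)\le2mh+16m\alpha(n_0+2)/h\le3mh$. □

**Proposition 5.** Assume (14). If all rounds before $t$ are regular and $S(\tau)\le3mh$ at every checkpoint $\tau<t$, then $y(0),\dots,y(t)$ is a $5mh$-improvement path.

**Proof.** Condition (i) holds because $\alpha\le h$. Take $I,g,\gamma$ as in (ii), and let $\tau$ be the checkpoint following the first time of $I$. The total flux in $I$ before $\tau$ is at most $h+\alpha\le2h$.

Consider a term $\alpha x_{ir}(k)/N$ of (6), with $k\in I$, $k\ge\tau$ and $b=b_i(k)\ne r$. Suppose first that $k\ge\max(\sigma_{ir},\sigma_{ib})$. By regularity and (16), the Q-values of $r$ and $b$, at both times $k$ and $k+1$, are within $\gamma+4h$ of $\langle g,r\rangle$ and $\langle g,b\rangle$. Since $b$ is $\theta$-greedy,

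$$\langle g,b-r\rangle\ge-2\gamma-9h\ge-2\gamma-5mh .$$

This term is therefore not counted in (ii).

If $k<\sigma_{ir}$, the term equals $|x_{ir}(k+1)-x_{ir}(k)|/N$. If $k<\sigma_{ib}$, the terms of player $i$ add up to $|x_{ib}(k+1)-x_{ib}(k)|/N$. All such terms together contribute at most $S(\tau)$. The sum in (ii) is at most $2h+3mh\le5mh$. □

### 4.3 Reaching and keeping an approximate equilibrium

Put $W=\lceil h/\alpha\rceil$, $q=\lceil h^{-1}\log(1/h)\rceil+2$ and $T=qW$. Divide $[0,T)$ into $q$ *windows* of length $W$. Let $\mathcal B$ be the set of players who fail to refresh some action in the last window. Write $\Delta(k)=P(y^*)-P(y(k))$, so that $0\le\Delta(k)\le1$.

**Proposition 6.** Under (14), $\mathbb E|\mathcal B|\le mNe^{-ph^2/(80\alpha)}$. Outside an event of probability at most $qme^{-hN}$, if all rounds before $T$ are regular, then $\Delta(T-W)\le(19+m)h$.

**Proof.** Since $\alpha\le h^2$, we have $h\le\alpha W\le h(1+h)$. Also $hq\le\log(1/h)+3h$ and $h\le1/4$, so

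$$(1-\alpha)^T\ge e^{-\alpha T/(1-\alpha)}\ge e^{-hq/(1-h)}\ge h/5 .$$

For $k\le T$, every $x_{ir}(k)$ is thus at least $ph/5$, and so $w_{ir}(k)\ge ph/10$. The sum of $w_{ir}$ over a window is at least $H=ph^2/(10\alpha)\ge16n_0$.

Fix a window and an action $r$. By (15) and Markov's inequality, the probability that $n$ given players with $r\in\mathcal A_i$ all fail to refresh it is at most $e^{n(n_0-H/4)}\le e^{-nH/8}$. The case $n=1$ bounds $\mathbb E|\mathcal B|$.

For $n=\lceil hN\rceil$, a union bound over sets of players gives probability at most $(e/h)^n(h/4)^{2n}\le e^{-hN}$. So, outside an event of probability $qme^{-hN}$, in every window all but $mhN$ players refresh all their actions.

The rest is the conditional gradient estimate of Frank and Wolfe (1956). Let $W\le k<T$, and take a player who refreshed all its actions in the preceding window. Throughout that window and up to time $k$, the mean load is within $2\alpha W\le4h$ of $y(k)$. By (16), the player's Q-values at times $k$ and $k+1$ are within $8h$ of $\langle\nabla P(y(k)),r\rangle$. Its target maximizes this quantity up to $17h$. For any other player the shortfall is at most one. By concavity,

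$$\langle\nabla P(y(k)),\ell(b(k))-y(k)\rangle\ge\Delta(k)-(17+m)h .$$

Since $y(k+1)=y(k)+\alpha(\ell(b(k))-y(k))$, inequality (2) yields

$$\Delta(k+1)\le(1-\alpha)\Delta(k)+\alpha(18+m)h .$$

Iterate from $W$ to $T-W$, and use $\alpha(q-2)W\ge\log(1/h)$. □

**Theorem 7.** Let Assumptions 2.1 and 3.1 hold, and let $\varepsilon\in(0,1]$. There are $c,C>0$, depending only on $\mathcal R,P,p,\varepsilon$, with the following property. If

$$\alpha\le c\mu\qquad\text{and}\qquad\xi,\theta,\nu\le c,$$

then there are a deterministic time $T\le C/\alpha$ and a random set $\mathcal B$ of players, with $\mathbb E|\mathcal B|\le mNe^{-c/\alpha}$, such that with probability at least $1-Ce^{-cN}$ the following hold simultaneously for all $T\le k\le e^{cN}$.

(a) The average regret $\frac1N\sum_iR_i(a(k))$ is at most $\varepsilon$. Every utility $\mathcal U_i(r,a_{-i}(k))$ is within $\varepsilon$ of its equilibrium value $\langle g^*,r\rangle$.

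(b) For $i\notin\mathcal B$, every $Q_{ir}(k)$ is within $\varepsilon$ of $\mathcal U_i(r,a_{-i}(k))$. Each of the targets $b_i(T),\dots,b_i(k)$ is an $\varepsilon$-best response to $a_{-i}(k)$.

**Proof.** Let $\eta$ be given by Theorem 3 for the loss $\varepsilon^2/100$. Choose $h$ with $5mh\le\eta$ and $(19+m)h\le\varepsilon^2/100$. For small $c$ the hypotheses imply (14). Take $T$ and $\mathcal B$ as in Proposition 6. By enlarging $C$ we may assume $N\ge1/h$.

At most $e^{cN}$ checkpoints occur by time $e^{cN}$, because $\Gamma(k)\le hk$. Take $c\le\kappa$, and combine (13) with Propositions 4 and 6. With probability at least $1-Ce^{-cN}$, all rounds up to time $e^{cN}$ are regular, $S(\tau)\le3mh$ at all checkpoints up to that time, and the exceptional event of Proposition 6 does not occur. We work on this event, and we may assume $T\le e^{cN}$.

By Proposition 5, the path starting at time $T-W$ is an $\eta$-improvement path. Theorem 3, Proposition 6 and (3) give

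$$\Delta(k)\le\varepsilon^2/50,\qquad\|\nabla P(y(k))-g^*\|\le\varepsilon/5\qquad(T-W\le k\le e^{cN}).$$

A unilateral deviation changes the load by at most $1/N\le h$, so

$$|\mathcal U_i(r,a_{-i}(k))-\langle g^*,r\rangle|\le\varepsilon/5+3h . \tag{18}$$

We have $\frac1N\sum_i\max_{r\in\mathcal A_i}\langle g^*,r\rangle=\langle g^*,y^*\rangle$. By (18) and (3), the average regret is therefore at most

$$2\varepsilon/5+6h+\langle g^*,y^*-\ell(a(k))\rangle\le2\varepsilon/5+8h+\Delta(k)\le\varepsilon .$$

This proves (a).

From time $T-W$ on, every payoff received from $r$ is within $\varepsilon/5+3h$ of $\langle g^*,r\rangle$. For $i\notin\mathcal B$ and $k\ge T$, (16) shows that $Q_{ir}(k)$ and $Q_{ir}(k+1)$ are within $\varepsilon/5+4h$ of $\langle g^*,r\rangle$. Together with (18), this proves the first part of (b).

Each of the targets in (b) thus maximizes $\langle g^*,\cdot\rangle$ on $\mathcal A_i$ up to $2\varepsilon/5+9h$. By (18) it is a best response up to $4\varepsilon/5+15h\le\varepsilon$. □

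*Remark 4.1.* The proof allows $h$ of order $\varepsilon^{2^{d+1}}$ in general. Suppose that $P$ is $\lambda$-strongly concave, as when all cost slopes are bounded away from zero. The last inequality in the proof of Proposition 2 then gains the term $-\frac\lambda2t^2\operatorname{dist}(v,V)^2$. Hence (10) holds with right side $D'\langle g_V(y),v\rangle^2$ for a constant $D'$, and one can take $\varepsilon_{j+1}=3\varepsilon_j+36D'\rho_j^2$. Now $h$ is of order $\varepsilon^2$, and (14) asks for $\alpha/\mu$ of order $\varepsilon^4/\log(2/\varepsilon)$.

### 4.4 The estimated equilibrium

To remove the horizon $e^{cN}$, we bound the total activity of the players. Let

$$\delta(\alpha)=\prod_{j\ge1}\big(1-(1-\alpha)^j\big).$$

This product is used as an absorption probability in Wang and Pavel (2014), following Chasparis et al. (2011). Expanding the logarithm and using $(1-\alpha)^{-n}\ge1+n\alpha$ gives

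$$\frac{1-\alpha}{\alpha}\le\log\frac1{\delta(\alpha)}=\sum_{n\ge1}\frac1{n\,((1-\alpha)^{-n}-1)}\le\frac2\alpha . \tag{19}$$

A *spell* of a player is a maximal interval of times with a constant target.

**Theorem 8.** Let a player follow (4), (5) and Assumption 3.2. Its initial Q-values and its payoffs may be arbitrary in $[-2,2]$, and the payoffs may depend on the history and the current actions. Put $M=\exp(15m/(\alpha\theta))$. The expected number of its spells is at most $M$, and

$$\mathbb E\sum_{k\ge1}\big(1-x_{i,b_i(k-1)}(k)\big)\le M/\alpha . \tag{20}$$

Consequently, if all players follow this rule in any finite game with utilities in this range, then almost surely there is a profile $\hat a$ with $a(k)=b(k)=\hat a$ for all large $k$.

**Proof.** We drop the index $i$. Call round $k\ge1$ *obedient* if $a(k)=b(k-1)$, and put $\Sigma(k)=\sum_{r\ne b(k-1)}Q_r(k)$.

In an obedient round only the Q-value of $b(k-1)$ changes. If the target is kept, $\Sigma$ is unchanged. If it is switched, $\Sigma$ falls by more than $\theta$. A run of consecutive obedient rounds therefore contains at most $L=\lfloor4m/\theta\rfloor$ switches.

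The conditional probability that round $k$ is obedient is $o_k=x_{b(k-1)}(k)$. If $k-1$ is the $j$-th time of its spell, (5) gives $o_k\ge1-(1-\alpha)^j$. Along any obedient run, the product of the $o_k$ is thus at least $\delta^{L+1}$, where $\delta=\delta(\alpha)$.

Let $\tau\ge1$ be a stopping time. On $\{\tau<\infty\}$, the variable

$$\prod_{k=\tau}^{\tau+n-1}\frac{\mathbf 1\{\text{round }k\text{ is obedient}\}}{o_k}$$

has conditional mean one given $\mathcal F_\tau$, and it is at most $\delta^{-L-1}$. Letting $n\to\infty$, all rounds from $\tau$ on are obedient with conditional probability at least $\delta^{L+1}$.

Apply this at time one and just after every $(L+1)$-th switch. The probability of at least $n(L+1)$ switches is at most $(1-\delta^{L+1})^n$. The expected number of spells is therefore at most $(L+1)\delta^{-L-1}$. This is at most $M$, by (19) and $L+1\le5m/\theta$.

Each spell contributes at most $\sum_{j\ge1}(1-\alpha)^j\le1/\alpha$ to the sum in (20), which proves that bound. Hence there are almost surely finitely many switches and finitely many rounds that are not obedient. □

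As in Wang and Pavel (2014), we call $\hat a$ the *estimated equilibrium*.

**Proposition 9.** Let all players be as in Theorem 8. Let $h\in(0,1/4]$, $\kappa=h^2/d$ and $N\alpha\theta\ge15m/\kappa$. The expected number of finite checkpoints is at most $e^{\kappa N}/h$. The probability that some round is not regular is at most $4dN^2e^{-\kappa N}$. Condition (14) is not needed.

**Proof.** The hypothesis gives $M\le e^{\kappa N}$, $1/\alpha\le N$ and $1/N\le h$. The flux contributed by one player during a spell equals $1/N$ times the increase in the probability of its target. Hence $\mathbb E\,\Gamma(\infty)\le M$, which proves the first claim.

For $k\ge1$ put $z(k)=\sum_i(1-x_{i,b_i(k-1)}(k))$. We claim that round $k$ fails to be regular with conditional probability at most $2d\,z(k)e^{-2\kappa N}$. For $z(k)\ge1$ this follows from (13).

If $z(k)<1$, then $\|y(k)-\ell(b(k-1))\|\le1/N\le h$. A failure then requires at least $n=\lceil hN\rceil$ players with $a_i(k)\ne b_i(k-1)$. Its probability is at most

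$$z(k)^n/n!\le2z(k)2^{-hN}\le2z(k)e^{-2\kappa N}.$$

Sum over $k\ge1$ using (20), and apply (13) at $k=0$. The total is at most $2d(1+NM/\alpha)e^{-2\kappa N}\le4dN^2e^{-\kappa N}$. □

**Theorem 10.** The constants in Theorem 7 can be chosen so that the following also holds. If, in addition, Assumption 3.2 is satisfied and $N\alpha\theta\ge C$, then with probability at least $1-Ce^{-cN}$ statements (a) and (b) hold for **all** $k\ge T$. On this event the estimated equilibrium has average regret at most $\varepsilon$, and $R_i(\hat a)\le\varepsilon$ for every $i\notin\mathcal B$.

**Proof.** Keep $h$ from the proof of Theorem 7, and take $C\ge15m/\kappa$. By Propositions 4 and 9, the probability that $S(\tau)>3mh$ at some finite checkpoint is at most $me^{-N}e^{\kappa N}/h$. The probability that some round is not regular is exponentially small by Proposition 9. So is the probability of the exceptional event of Proposition 6.

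Outside these three events, the proof of Theorem 7 applies with no upper limit on $k$. The statements about $\hat a$ follow from Theorem 8 by taking $k$ large. □

**Corollary 4.1.** Under the hypotheses of Theorem 10, suppose also that $N\ge2$ and $\alpha\le c/(2\log N)$. With probability $1-O(1/N)$, the profile $a(k)$ is a pure $\varepsilon$-Nash equilibrium for every

$$k\ge T'=T+\lceil\alpha^{-1}\log(N^2/\alpha)\rceil ,$$

and so is $\hat a$. If $\alpha$ is of order $1/\log N$, then $T'=O(\log^2N)$.

**Proof.** We have $\Pr(\mathcal B\ne\emptyset)\le m/N$. By (5), the probability that $a_i(k)$ is not among $b_i(T),\dots,b_i(k-1)$ is at most $(1-\alpha)^{k-T}$. The sum of these bounds over $i$ and $k\ge T'$ is at most $1/N$. Now apply (b). □

## 5. THE CASE OF TWO ROADS

### 5.1 Exponential accuracy

The constants of Section 4 are far from practical. On two roads there is an explicit bound, valid for every $\alpha\in(0,1)$.

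A driver on road $r\in\{1,2\}$ receives $U_r(f)\in[-1,1]$, where $f$ is the fraction of drivers on that road and $U_r$ is nonincreasing. Assumption 2.1 is not needed. Represent roads 1 and 2 by the points $1$ and $0$ of $\mathbb R$. Then $d=1$, $m=2$, and the load is the fraction of drivers on road 1.

**Theorem 11.** Let Assumptions 3.1 and 3.2 hold, with $\nu=0$ and $\mu_{ir}\equiv\mu$. Let $h\in(0,1/4]$ and $N\alpha\theta\ge30/h^2$. Suppose that $f_0\in[0,1]$ satisfies

$$U_2(1-f_0)-U_1(f_0)>\theta+2(1-\mu). \tag{21}$$

Then, with probability at least $1-(4N^2+2/h)e^{-h^2N}$,

$$\ell(\hat a)\le\max\{f_0+\delta(\alpha),\ e^{-p/\alpha}\}+4h .$$

**Proof.** Let $Z(\tau)$ be the fraction of drivers who never use road 2 from time $\tau$ on. Generate actions from independent uniform variables $\omega_i(k)$ on $[0,1]$, with road 2 chosen when $\omega_i(k)\le x_{i2}(k)$.

At a finite checkpoint $\tau$, (5) gives $x_{i2}(\tau-1+j)\ge(1-\alpha)^jx_{i2}(\tau-1)$. A driver counted in $Z(\tau)$ must therefore have

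$$\omega_i(\tau-1+j)>(1-\alpha)^jx_{i2}(\tau-1)\qquad\text{for all }j\ge1 .$$

Given $\mathcal F_\tau$, these events are independent across drivers. Their probabilities are $\pi(x_{i2}(\tau-1))$, where

$$\pi(z)=\prod_{j\ge1}\big(1-(1-\alpha)^jz\big).$$

The function $\pi$ is convex on $[0,1]$, being a product of nonnegative, nonincreasing convex functions. Since $\pi(0)=1$ and $\pi(1)=\delta(\alpha)$, we have $\pi(z)\le1-z+\delta(\alpha)$. By Hoeffding's inequality,

$$Z(\tau)\le y(\tau-1)+\delta(\alpha)+h \tag{22}$$

except with conditional probability $e^{-2h^2N}$. In the same way, $x_{i2}(k)\ge(1-\alpha)^kp$ gives $Z(0)\le e^{-p/\alpha}+h$ except with probability $e^{-2h^2N}$. By Proposition 9, with the stated probability all these bounds hold and all rounds are regular.

We may assume $\ell(\hat a)>f_0$. Let $s$ be the last round with $\ell(a(s))\le f_0$, or $s=-1$ if there is none. A driver who uses road 2 after $s$ has $Q_{i2}\ge U_2(1-f_0)-2(1-\mu)$ from then on. For a driver who ends on road 1, $Q_{i1}$ tends to $U_1(\ell(\hat a))\le U_1(f_0)$, and road 1 remains $\theta$-greedy. By (21), no driver does both. Hence $\ell(\hat a)\le Z(\tau)$ for every $\tau>s$.

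If $s=-1$, use the bound on $Z(0)$. Otherwise $y(s)\le f_0+2h$. Let $\tau$ be the checkpoint following $s$. If $\tau$ is finite, then $y(\tau-1)\le y(s)+h$, and (22) gives the result. If $\tau$ is infinite, then $\ell(\hat a)=\lim_ky(k)\le y(s)+h$. □

**Corollary 5.1.** Let Assumptions 3.1 and 3.2 hold, with $\nu=0$ and $\mu_{ir}\equiv1$. Let $U_1,U_2$ be strictly decreasing, with $U_1(f^*)=U_2(1-f^*)$ and $\min\{f^*,1-f^*\}\ge e^{-p/\alpha}$. Fix $\alpha$, and let $N\to\infty$, $\theta\to0$ and $N\theta\to\infty$. Then for every $\varepsilon>0$,

$$\Pr\big(|\ell(\hat a)-f^*|\le\delta(\alpha)+\varepsilon\big)\to1 .$$

**Proof.** Apply Theorem 11 with $f_0=f^*+h$ for a small fixed $h\le\varepsilon/5$. Then exchange the roads. □

*Remark 5.1.* By (19), $\delta(\alpha)\le e^{1-1/\alpha}$. Numerically, $\delta(0.1)$ is about $1.3\times10^{-6}$. In contrast, suppose all drivers share a target, as they would if they all aimed at yesterday's faster road. Then $y$ moves by at least $\alpha\min\{y,1-y\}$ in every round, so its error near an interior equilibrium is at least of order $\alpha$. The Q-learners have less information and end much closer to equilibrium.

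### 5.2 Necessity of the step-size condition

Corollary 4.1 requires $\alpha$ to be a small multiple of $\min\{\mu,1/\log N\}$. This order cannot be improved.

**Proposition 12.** Let $U_1\equiv1/2$ and $U_2\equiv0$. Let Assumption 3.1 hold with $\xi=\nu=0$ and $\mu_{ir}\equiv\mu$, and start every driver from $x_i(0)=(1/2,1/2)$ and $Q_i(0)=(-1,0)$. If $N\ge4$ and $\alpha\ge3\min\{\mu,1/\log N\}$, then with probability at least $1-e^{-\sqrt N}$ some driver has regret $1/2$ in all sufficiently late rounds.

**Proof.** The Q-value of road 2 remains zero. After $n$ uses of road 1, its Q-value is at most $-1+3n\mu/2$. While $n<1/(3\mu)$, this is below $-1/2$. The target is then road 2, and $x_{i1}(k)=(1-\alpha)^k/2$.

Couple the choices of driver $i$ with independent Bernoulli variables of means $(1-\alpha)^k/2$, $k\ge0$, and let $X_i$ be their sum. The $X_i$ are independent, and driver $i$ ends on road 2 whenever $X_i<1/(3\mu)$.

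If $\alpha\ge3\mu$, this event has probability at least $1/2$, by Markov's inequality and $\mathbb EX_i=1/(2\alpha)$. If $\alpha\ge3/\log N$, the inequality $1-z\ge e^{-2z}$ on $[0,1/2]$ gives $\Pr(X_i=0)\ge e^{-1/\alpha}\ge N^{-1/2}$. In both cases, the probability that the event occurs for no driver is at most $(1-N^{-1/2})^N\le e^{-\sqrt N}$. □

## 6. CONCLUSIONS

In large games with a concave potential, greedy Q-learning with enough inertia needs neither continued exploration nor diminishing step-sizes to reach and keep an approximate equilibrium. The initial mixing makes the Q-values accurate once. After that the potential cannot drift downward, so utilities hardly change and old estimates remain valid.

Several questions remain open. With zero tolerance, or with the target computed before the Q-update, we have proved the guarantee for $e^{cN}$ rounds and not for all time. Our constants may grow very quickly with the size of the network. Finally, the proof of Theorem 3 uses concavity, and we do not know whether it extends to all smooth potentials.
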